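\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[a4paper,margin=1.15in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\newcommand{\lv}{\underline v}
\newcommand{\uv}{\overline v}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}

\title{Dynamic Lobbying on Continuous Social Networks:\\ Uniform Value and Equilibrium for Generic Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two lobbies spend a budget at every stage on a continuum of agents, who then average their opinions through a DiKernel. We assume that the response of the agents is monotone, that money can make up for a gap in opinion, and that utilities are monotone and uniformly continuous. We prove that, from any given initial state, the zero-sum game has a uniform value for almost every pair of budgets. The network need not be mixing or regular, the response may be discontinuous, and the action sets are not compact. The lobbies and chance may also switch between finitely many networks. At the same budgets, the error caused by discretizing the network vanishes uniformly in the discount factor. If the response is moreover continuous and does not amplify differences of opinion, the non-zero-sum game has a uniform equilibrium payoff for almost every pair of budgets. An example with two communities shows that neither existence theorem extends to all budgets.
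\end{abstract}

\noindent\textbf{JEL:} C73 $\cdot$ D85

\section{Introduction}

Lobbies, parties and firms rarely campaign only once. They return with new funds, observe what their rival has done, and adapt. Between two campaigns, people talk to each other and their opinions move. A prediction about such a competition is useful only if it does not depend on the exact horizon or discount factor, which an observer seldom knows. The corresponding solution concept is the \emph{uniform value}: a payoff that each side can nearly secure, with a single strategy, in all sufficiently long games.

Chitiva and Venel (2024) extend the model of DeGroot (1974) to a continuum of agents linked by a DiKernel. In their game, two lobbies act once, on the initial opinions, and the case of repeated influence is left open. Their treatment of patient lobbies requires a DiKernel that is bounded away from zero, and their discretization bounds deteriorate as the discount factor tends to one.

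Repeated influence turns the model into a stochastic game whose states and actions are functions. No general existence theorem applies to it. Even with compact spaces and continuous data, the values of a stochastic game can oscillate as the players become patient (Vigeral, 2013; Ziliotto, 2016), and oscillations also occur in opinion games (Venel, 2021). We show that, when lobbies have budgets, such behavior is confined to a negligible set of budgets.

We make two assumptions on the agents. The opinion of an agent after a campaign is monotone in his previous opinion and in the two amounts spent on him. Moreover, a lobby can compensate for a less favorable opinion by spending more. Utilities are monotone and uniformly continuous in the opinions. The DiKernel is arbitrary, and it may change over time under the control of a finite stochastic game.

Our first and main result is that, for each initial state, the zero-sum game has a uniform value for almost every pair of budgets (Theorem~\ref{thm:value}). For a given total budget, at most countably many divisions of it between the lobbies are exceptional. The result covers both competition operators of Chitiva and Venel when the resistance of the agents is bounded. It also covers threshold and winner-take-all responses, under which a small perturbation can change opinions forever.

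Our second result is that exceptional budgets exist, even with two communities, a continuous response and a linear utility (Theorem~\ref{thm:critical}). Our third result is that, at the other budgets, the value is stable under small changes of the network in the cut norm, uniformly in the discount factor (Theorem~\ref{thm:discretization}). One discretization is therefore accurate for all degrees of patience. Our fourth result concerns lobbies that weigh the agents differently. If the response is also continuous and $1$-Lipschitz in the opinion, a uniform equilibrium payoff exists for almost every pair of budgets (Theorem~\ref{thm:equilibrium}).

The main idea is that a lobby can pay for approximation errors. When opinions are rounded to a finite grid, the errors accumulate over time. A lobby with a little spare money can instead buy back each error at the next stage. As a result, a finite stochastic game fits between any two games in which one lobby is slightly richer and the other slightly poorer. The finite game has a uniform value. Hence the original game has one wherever its maxmin is continuous in the budgets, and a monotone function is continuous almost everywhere.

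Section~\ref{sec:zero} presents the model and the results for the zero-sum game. Section~\ref{sec:nonzero} treats the non-zero-sum game, and Section~\ref{sec:conclusion} discusses what remains open. The appendix contains the proofs.

\subsection{Related Literature}

Competition over a finite DeGroot network is studied as a one-shot game by Grabisch et al.\ (2018), and with repeated marketing campaigns by Varma et al.\ (2020). The closest existence results are those of Mandel and Venel (2020) and Venel (2021). The first paper proves that a game of dynamic targeting on a finite network has a uniform value. The second lets the lobbies change the network. It shows that discounted equilibrium payoffs may fail to converge, and it obtains a uniform equilibrium for a class of games in which the lobbies are restricted. We allow a continuum of agents, nonlinear responses and arbitrary switching between finitely many networks. On the other hand, we need positive budgets and exclude a null set of them, so our theorems do not contain theirs.

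For finite stochastic games, the uniform value is due to Mertens and Neyman (1981), and two-player uniform equilibrium payoffs to Vieille (2000). We use both theorems. Positive long-run results beyond finite games rely on special structure, such as a single decision maker with nonexpansive transitions (Renault, 2011), commutativity (Venel, 2015), definability (Bolte et al., 2015), acyclicity (Laraki and Renault, 2020) or ergodicity (Chatterjee et al., 2024). Venel (2015) and Chatterjee et al.\ (2024) also proceed through auxiliary finite models. Our games need have none of these properties. With a discontinuous response, even the existence of a one-stage value is in question, as the example of Sion and Wolfe (1957) shows.

Several ingredients have precedents. In control theory, Liu (2018) places a finite transition system between a nonlinear system and a slightly perturbed copy of it, without stability assumptions. Proposition~\ref{prop:sandwich} is a result of this kind for a game with simultaneous moves, mixed strategies and noncompact action sets. Using monotonicity in a parameter to obtain a conclusion for almost all of its values is a classical device (see Struwe, 1988). Describing an allocation by the distribution of the amounts spent is familiar from General Lotto games (Hart, 2008). Our counterexample adapts the mechanism of Vigeral (2013) and Sorin and Vigeral (2015), in which the relative strength of the players depends on the time scale. For kernels and the cut norm we refer to Lov\'asz (2012).

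\subsection{Notation}

(i) $F$ is the set of measurable functions $f:[0,1]\to[-1,1]$, and $S(\beta)$ is the set of measurable $s:[0,1]\to\mathbb R_+$ with $\int s\le\beta$. Both carry the $L^1$ metric, and functions that agree almost everywhere are identified.
(ii) A \emph{DiKernel} is a measurable $W:[0,1]^2\to\mathbb R_+$ with $\int W(x,y)\,dy=1$ for all $x$. It need not be bounded. We write $Wf(x)=\int W(x,y)f(y)\,dy$.
(iii) The cut norm is $\|U\|_\square=\sup_{A,B}|\int_{A\times B}U|$. It satisfies $\|Uf\|_1\le4\|U\|_\square$ for $f\in F$.
(iv) $W^{(J)}$ is obtained by averaging $W$ over the squares of the uniform $J\times J$ grid. It is a DiKernel, and $W^{(J)}\to W$ in $L^1$.
(v) $z_+=\max(z,0)$, and $\clip$ is the projection of $\mathbb R$ onto $[-1,1]$.

\section{Long-Run Competition over Continuous Social Networks}\label{sec:zero}

We define the dynamic game and compare it with a finite one. We then deduce the existence of the uniform value and its stability under discretization.

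\subsection{Model}

Agents are indexed by $x\in[0,1]$ and are not strategic. Lobby~1 favors the opinion $1$ and Lobby~2 favors $-1$. If agent $x$ holds opinion $z$ and the lobbies spend $a_1,a_2\ge0$ on him, his opinion becomes $c(x,z,a_1,a_2)\in[-1,1]$. The \emph{response} $c$ is a Borel function, and it defines the competition operator
\[
C(f,s_1,s_2)(x)=c\bigl(x,f(x),s_1(x),s_2(x)\bigr).
\]
To allow for changes of the network, we introduce a finite set $\Omega$ of \emph{regimes} and a family $W=(W_\omega)_{\omega\in\Omega}$ of DiKernels. Lobby $i$ has a finite set $M_i$ of \emph{moves}, and the regime follows a transition probability $Q(\cdot\mid\omega,m_1,m_2)$. For two families we write $\|V-W\|_\square=\max_\omega\|V_\omega-W_\omega\|_\square$.

\begin{definition}[Dynamic Lobby Game]
Fix budgets $b=(b_1,b_2)\in(0,\infty)^2$ and an initial state $(\omega_0,f_0)\in\Omega\times F$. Stage $t\ge1$ is played as follows.
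\begin{enumerate}[label=\roman*)]
\item Simultaneously, each lobby $i$ chooses a move $m_{i,t}\in M_i$ and an expenditure $s_{i,t}\in S(b_i)$.
\item The regime $\omega_t$ is drawn from $Q(\cdot\mid\omega_{t-1},m_{1,t},m_{2,t})$.
\item Opinions become $f_t=W_{\omega_t}C(f_{t-1},s_{1,t},s_{2,t})$.
\item Lobby 1 receives $u(\omega_t,f_t)\in[-1,1]$ from Lobby 2. Regimes, moves and expenditures are observed.
\end{enumerate}
\end{definition}

With one regime and one move for each lobby, this is the zero-sum Lobby Game of Chitiva and Venel with influence at every stage. We call it the \emph{basic game}.

A history lists the past regimes, moves and expenditures. A strategy of lobby $i$ is a Borel map from histories to probabilities on $M_i\times S(b_i)$. We sometimes describe strategies with private draws and private memory, which is no more general by Kuhn's theorem (Aumann, 1964).

An \emph{evaluation} is a probability $\theta=(\theta_t)_{t\ge1}$ on the stages, and $\Theta$ is the set of evaluations. Put
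\[
\gamma_\theta(\sigma,\tau)=\E_{\sigma,\tau}\sum_{t\ge1}\theta_t\,u(\omega_t,f_t),\qquad
\lv_\theta(b)=\sup_\sigma\inf_\tau\gamma_\theta,\qquad
\uv_\theta(b)=\inf_\tau\sup_\sigma\gamma_\theta .
\]
The subscript $n$ stands for the average of the first $n$ stages, and $\delta$ for the weights $(1-\delta)\delta^{t-1}$.

\begin{definition}[Uniform Value]
Lobby 1 \emph{guarantees} $w$ if for every $\eps>0$ there are $\sigma$ and $n_0$ such that $\gamma_n(\sigma,\tau)\ge w-\eps$ for all $\tau$ and all $n\ge n_0$. The supremum of such $w$ is $\lv_\infty(b)$. The quantity $\uv_\infty(b)$ is defined symmetrically for Lobby 2. The game has a \emph{uniform value} if the two coincide.
\end{definition}

For every $\theta\in\Theta\cup\{\infty\}$ we have $\lv_\theta\le\uv_\theta$, and we write $v_\theta$ when they are equal. Both functions are nondecreasing in $b_1$ and nonincreasing in $b_2$. A superscript $V$ indicates that $W$ has been replaced by $V$. Since
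\begin{equation}\label{eq:abel}
\gamma_\delta=\sum_{n\ge1}(1-\delta)^2n\delta^{n-1}\gamma_n ,
\end{equation}
a guarantee for all long games is also a guarantee for all $\delta$ close to one, up to an arbitrarily small error.

\subsection{Assumptions on the Competition}

The following three assumptions are in force throughout the paper.

\begin{assumption}[Utility]\label{as:utility}
For every $\omega$, the function $u(\omega,\cdot)$ is nondecreasing and uniformly continuous on $F$.
\end{assumption}

This holds for every weighted average $\int\psi f$ with $\psi\ge0$ and $\int\psi=1$.

\begin{assumption}[Monotonicity]\label{as:monotone}
The response $c(x,z,a_1,a_2)$ is nondecreasing in $z$ and in $a_1$, and nonincreasing in $a_2$.
\end{assumption}

\begin{assumption}[Compensation]\label{as:comp}
For every $\eta\in(0,1)$ there is $L=L(\eta)>0$ such that, for all $x,z,z',a_1,a_2$ and all $e\ge\eta+L(z'-z)_+$,
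\begin{equation}\label{eq:comp}
c\bigl(x,z,(1+\eta)a_1+e,a_2\bigr)\ \ge\ c\bigl(x,z',a_1,(1+\eta)a_2+e\bigr).
\end{equation}
\end{assumption}

In words, moving enough money from Lobby 2 to Lobby 1 makes up for a lower opinion. We say that compensation is \emph{exact}, with constant $L$, if
\[
c(x,z,a_1+e,a_2)\ge c(x,z',a_1,a_2+e)\quad\text{whenever } e\ge L(z'-z)_+ .
\]
Under Assumption~\ref{as:monotone}, exact compensation implies Assumption~\ref{as:comp}. In the examples below, the resistance $s_0$ of the agents is a positive and bounded Borel function.

\begin{example}[Contest]\label{ex:contest}
Let
\[
c=\frac{a_1-a_2+s_0(x)z}{a_1+a_2+s_0(x)} .
\]
Compensation is exact with $L=\|s_0\|_\infty/2$, because the two sides of the inequality have the same denominator.
\end{example}

\begin{example}[Additive and Threshold Responses]\label{ex:additive}
Let $c=\phi\bigl(z+(a_1-a_2)/s_0(x)\bigr)$, where $\phi:\mathbb R\to[-1,1]$ is any nondecreasing function. Compensation is again exact with $L=\|s_0\|_\infty/2$. Example~\ref{ex:contest} and the case $\phi=\clip$ are the two operators of Chitiva and Venel. The case $\phi=\sign$ is a dynamic Colonel Blotto game, in which the head start on each battlefield depends on who won the neighboring ones at the previous stage.
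\end{example}

\begin{example}[Returns to Scale]\label{ex:tullock}
If $c_0$ is monotone with exact compensation and $r>0$, then $c_0(x,z,a_1^r,a_2^r)$ satisfies Assumptions~\ref{as:monotone} and~\ref{as:comp} (see the appendix). This includes Tullock contests with any exponent.
\end{example}

\subsection{From the Continuous Game to a Finite One}

Write $b\prec b'$ if $b_1<b_1'$ and $b_2>b_2'$, so that $b'$ is more favorable to Lobby 1.

A finite zero-sum stochastic game $\Gamma$, with a given initial state, has a value $\val_\theta\Gamma$ for every evaluation $\theta$. This follows from the minimax theorem by truncating $\theta$. By Mertens and Neyman (1981), it also has a uniform value $\val_\infty\Gamma$.

\begin{proposition}\label{prop:sandwich}
Let $b^-\prec b^+$ and $\eps>0$. There are a stochastic game $\Gamma$ with finitely many states and actions and a number $\kappa>0$ such that
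\[
\uv^V_\theta(b^-)-\eps\ \le\ \val_\theta\Gamma\ \le\ \lv^V_\theta(b^+)+\eps
\]
for every $\theta\in\Theta\cup\{\infty\}$ and every family $V$ with $\|V-W\|_\square\le\kappa$.
\end{proposition}

In $\Gamma$, society is divided into finitely many groups whose opinions lie on a grid. An action specifies, for each of finitely many cells, the fractions of agents who receive each level of spending. A lobby imitates a strategy of $\Gamma$ in the true game, and it has to solve two problems.

First, true opinions drift away from those of $\Gamma$. The lobby spends its spare money on the agents whose true opinion is less favorable. The cost is controlled by the $L^1$ error made in one stage, which is what the cut norm measures.

Second, the opponent might exploit the way money is distributed inside a cell. The lobby prevents this by shuffling its spending at random on a fine scale. A single unlucky shuffle could have irreversible consequences, so the scale becomes finer at every stage. The probability that the imitation ever fails is then small.

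\subsection{Existence of the Uniform Value}

Letting $\eps$ tend to zero in Proposition~\ref{prop:sandwich} gives
\begin{equation}\label{eq:key}
\uv_\theta(b)\le\lv_\theta(b')\qquad\text{for all } b\prec b' \text{ and } \theta\in\Theta\cup\{\infty\}.
\end{equation}
A gap between the maxmin and the minmax thus forces a jump of the maxmin. We call $b$ \emph{critical} if $\lv_\theta$ is discontinuous at $b$ for some $\theta\in\Theta\cup\{\infty\}$.

\begin{theorem}[Uniform Value]\label{thm:value}
Suppose that Assumptions~\ref{as:utility}--\ref{as:comp} hold, and fix the initial state.
\begin{enumerate}[label=(\roman*)]
\item Each line $b_1+b_2=\text{constant}$ contains at most countably many critical budgets. The set of critical budgets is meagre and has Lebesgue measure zero.
\item If $b$ is not critical, the game has a value $v_\theta(b)$ for every evaluation $\theta$ and a uniform value $v_\infty(b)$. In particular,
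\[
\lim_{n\to\infty}v_n(b)=\lim_{\delta\to1}v_\delta(b)=v_\infty(b).
\]
\end{enumerate}
\end{theorem}

Both the uniform value and the critical set may depend on the initial opinions.

\begin{remark}
Assumption~\ref{as:comp} cannot be dropped. Let $c=z$, so that money has no effect, and let the agents of $I_j=(2^{-j},2^{1-j}]$ listen uniformly to $I_{j+1}$. At stage $t$, the opinion on $I_1$ is the average of $f_0$ over $I_{t+1}$. This can be any sequence in $[-1,1]$, so its time averages need not converge, whatever the budgets. With any response from Examples~\ref{ex:contest}--\ref{ex:tullock}, Theorem~\ref{thm:value} applies to the same society.
\end{remark}

\subsection{Critical Budgets}

The exceptional set in Theorem~\ref{thm:value} is needed even when the network and the response are simple.

\begin{theorem}\label{thm:critical}
There is a basic game satisfying Assumptions~\ref{as:utility}--\ref{as:comp} in which the DiKernel is block-constant with two communities, the utility is a weighted average, the response is continuous in $(z,a_1,a_2)$ and $1$-Lipschitz in $z$, and at $b=(1/4,1/4)$,
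\[
\liminf_{\delta\to1}\uv_\delta(b)\le-\frac15,\qquad \limsup_{\delta\to1}\lv_\delta(b)\ge\frac15 .
\]
The same inequalities hold for the $n$-stage games as $n\to\infty$.
\end{theorem}

In the first community money has a linear effect, and the two budgets cancel. In the second, which matters less, very small amounts have a disproportionate effect. A lobby that diverts a small amount to the second community can win it, at the price of slowly losing the first. Which lobby uses small amounts better depends on their order of magnitude, and hence on the horizon.

\subsection{Discretization for All Discount Factors}

Let $\Theta^*$ consist of $\infty$, all $n$-stage evaluations and all discounted evaluations.

\begin{theorem}\label{thm:discretization}
Suppose that Assumptions~\ref{as:utility}--\ref{as:comp} hold and that $b$ is not critical. For every $\eps>0$ there is $\kappa>0$ such that, if $\|V-W\|_\square\le\kappa$ and $\|b'-b\|_\infty\le\kappa$, then
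\[
v_\theta(b)-\eps\le\lv^V_\theta(b')\le\uv^V_\theta(b')\le v_\theta(b)+\eps\qquad\text{for all }\theta\in\Theta^*.
\]
In particular, this holds for $V=(W_\omega^{(J)})_\omega$ when $J$ is large enough.
\end{theorem}

With exact compensation, an error in the network has an explicit price. The next bound holds at critical budgets as well, and it does not involve the horizon.

\begin{proposition}\label{prop:price}
Suppose that compensation is exact with constant $L$ and that each $u(\omega,\cdot)$ is $\alpha$-Lipschitz. Let $d=4\|V-W\|_\square$. If $b_2>Ld$, then for all $\theta\in\Theta\cup\{\infty\}$,
\[
\lv^V_\theta(b_1+Ld,\,b_2-Ld)\ \ge\ \lv_\theta(b_1,b_2)-\alpha d .
\]
\end{proposition}

\section{Lobbies with Different Objectives}\label{sec:nonzero}

The lobbies pull opinions in opposite directions, but they need not care about the same agents or the same regimes.

\subsection{The Non-Zero-Sum Game}

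Lobby $i$ now receives $u_i(\omega_t,f_t)\in[-1,1]$, where $u_1$ and $-u_2$ satisfy Assumption~\ref{as:utility}. The utilities $u_1=\int\psi_1f$ and $u_2=-\int\psi_2f$ of Chitiva and Venel are a special case. Let $\gamma_n^i$ be the expected average payoff of lobby $i$ over $n$ stages.

\begin{definition}[Uniform Equilibrium Payoff]
A vector $w\in\mathbb R^2$ is a \emph{uniform equilibrium payoff} if for every $\eps>0$ there are a profile $\sigma$ and an integer $n_0$ such that
\begin{equation}\label{eq:equilibrium}
\gamma^i_n(\sigma_i',\sigma_{-i})-\eps\le w_i\le\gamma^i_n(\sigma)+\eps
\end{equation}
for all $n\ge n_0$, both lobbies $i$ and all strategies $\sigma_i'$.
\end{definition}

By \eqref{eq:abel}, the same profile is a $3\eps$-Nash equilibrium for every discount factor close enough to one.

\subsection{Existence of Uniform Equilibria}

We need one more assumption. It holds for both operators of Chitiva and Venel and for Tullock contests, but not for threshold responses.

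\begin{assumption}[No Amplification]\label{as:nonexp}
The response $c(x,z,a_1,a_2)$ is $1$-Lipschitz in $z$ and continuous in $(a_1,a_2)$.
\end{assumption}

The dynamics need not forget the initial opinions under this assumption. With the additive response and equal expenditures, for instance, every consensus persists. At almost all budgets, however, the value does forget them.

\begin{proposition}\label{prop:initial}
Consider the zero-sum game under Assumptions~\ref{as:utility}--\ref{as:nonexp}, and fix $\omega_0$. The set of discontinuity points of $\lv_\infty$ does not depend on $f_0$. Outside this set, the uniform value exists and does not depend on $f_0$.
\end{proposition}

\begin{theorem}[Uniform Equilibrium]\label{thm:equilibrium}
Suppose that $u_1$ and $-u_2$ satisfy Assumption~\ref{as:utility} and that Assumptions~\ref{as:monotone}--\ref{as:nonexp} hold. There is a meagre set of budgets of measure zero, countable on each line $b_1+b_2=\text{constant}$, outside which the game has a uniform equilibrium payoff from every initial state.
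\end{theorem}

The equilibrium is played in long blocks. At the start of each block, the lobbies cooperate for a few stages to bring opinions to a reference path. They then compete with expenditures taken from finite lists, so that they are playing a finite stochastic game. The lists are rich enough for each lobby to nearly defend its true minmax level. A lobby that leaves its list is held to that level, and so gains almost nothing.

The game of Theorem~\ref{thm:critical} satisfies Assumption~\ref{as:nonexp}. Hence the exceptional set is also needed in Theorem~\ref{thm:equilibrium}.

\section{Concluding Remarks}\label{sec:conclusion}

Under monotonicity and compensation, a long zero-sum competition between two lobbies has a well-defined value on every network, except at a negligible set of budgets. This value can be approximated by finite games and is robust to errors in the network. The conclusion comes from the ability of the lobbies to correct small deviations, and does not require the opinions themselves to converge.

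Three questions remain open. We do not locate the critical budgets of a given game. We give no bound on the horizon from which the uniform guarantees apply. Finally, we do not know whether Theorem~\ref{thm:equilibrium} holds without Assumption~\ref{as:nonexp}. The difficulty is that a pair of budgets may then be noncritical at the initial opinions and critical at opinions reached later.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}\small
\item Aumann, R. J. (1964). Mixed and behavior strategies in infinite extensive games. In \emph{Advances in Game Theory}, 627--650. Princeton University Press.
\item Bolte, J., Gaubert, S., and Vigeral, G. (2015). Definable zero-sum stochastic games. \emph{Mathematics of Operations Research}, 40:171--191.
\item Chatterjee, K., Lurie, D., Saona, R., and Ziliotto, B. (2024). Ergodic unobservable MDPs: decidability of approximation. arXiv:2405.12583.
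\item Chitiva, J. and Venel, X. (2024). Continuous social networks. arXiv:2407.11710.
\item DeGroot, M. H. (1974). Reaching a consensus. \emph{Journal of the American Statistical Association}, 69:118--121.
\item Grabisch, M., Mandel, A., Rusinowska, A., and Tanimura, E. (2018). Strategic influence in social networks. \emph{Mathematics of Operations Research}, 43:29--50.
\item Hart, S. (2008). Discrete Colonel Blotto and General Lotto games. \emph{International Journal of Game Theory}, 36:441--460.
\item Laraki, R. and Renault, J. (2020). Acyclic gambling games. \emph{Mathematics of Operations Research}, 45:1237--1257.
\item Liu, J. (2018). Robust abstractions for control synthesis: robustness equals realizability for linear-time properties. arXiv:1803.01387.
\item Lov\'asz, L. (2012). \emph{Large Networks and Graph Limits}. American Mathematical Society.
\item Mandel, A. and Venel, X. (2020). Dynamic competition over social networks. \emph{European Journal of Operational Research}, 280:597--608.
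\item Mertens, J.-F. and Neyman, A. (1981). Stochastic games. \emph{International Journal of Game Theory}, 10:53--66.
\item Renault, J. (2011). Uniform value in dynamic programming. \emph{Journal of the European Mathematical Society}, 13:309--330.
\item Sion, M. and Wolfe, P. (1957). On a game without a value. In \emph{Contributions to the Theory of Games III}, 299--306. Princeton University Press.
\item Sorin, S. and Vigeral, G. (2015). Reversibility and oscillations in zero-sum discounted stochastic games. \emph{Journal of Dynamics and Games}, 2:103--115.
\item Struwe, M. (1988). The existence of surfaces of constant mean curvature with free boundaries. \emph{Acta Mathematica}, 160:19--64.
\item Varma, V. S., Lasaulce, S., Mounthanyvong, J., and Mor\u{a}rescu, I.-C. (2020). Allocating marketing resources over social networks: a long-term analysis. arXiv:2011.09268.
\item Venel, X. (2015). Commutative stochastic games. \emph{Mathematics of Operations Research}, 40:403--428.
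\item Venel, X. (2021). Regularity of dynamic opinion games. \emph{Games and Economic Behavior}, 126:305--334.
\item Vieille, N. (2000). Two-player stochastic games I: a reduction; II: the case of recursive games. \emph{Israel Journal of Mathematics}, 119:55--91 and 93--126.
\item Vigeral, G. (2013). A zero-sum stochastic game with compact action sets and no asymptotic value. \emph{Dynamic Games and Applications}, 3:172--186.
\item Ziliotto, B. (2016). Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture $\mathrm{maxmin}=\lim v_n$. \emph{Annals of Probability}, 44:1107--1133.
\end{list}

\appendix

\section{Supplementary Material for Section~\ref{sec:zero}}

We begin with two general observations. First, for any bounded Borel function $h$, the map $(f,s_1,s_2)\mapsto h(\cdot,f(\cdot),s_1(\cdot),s_2(\cdot))$ is Borel with values in $L^1$. Indeed, it is continuous when $h$ is continuous, and the property of being Borel is preserved under bounded pointwise limits of $h$. This gives the measurability of $C$ and of the maps constructed below.

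Second, the assumptions on $c$ are preserved when $c$ is replaced by $-c(x,-z,a_2,a_1)$. Every statement about Lobby 1 therefore has a mirror statement about Lobby 2.

The following lemma constructs the finite model and shows how to imitate one stage of it.

\begin{lemma}\label{lem:stage}
Let $b^-\prec b^+$ and $\eps>0$. There are numbers $r,\kappa>0$, a finite set $\K\subset F$ containing $f_0$, nonempty finite sets $\Pi_1,\Pi_2$, and a map $\Phi:\Omega\times\K\times\Pi_1\times\Pi_2\to\K$ with the following properties. Call a pair $(f,k)\in F\times\K$ \emph{safe} if $\|(k-f)_+\|_1\le r$.
\begin{enumerate}[label=(\alph*)]
\item If $(f,k)$ is safe, then $u(\omega,f)\ge u(\omega,k)-\eps/2$ for all $\omega$.
\item For every $\beta>0$ there are a finite set $Y$ and Borel maps
\[
\hat s:F\times\K\times\Pi_1\times Y\to S(b_1^+),\qquad \hat q:F\times\K\times S(b_2^+)\to\Pi_2
\]
such that the following holds. Let $(f,k)$ be safe, $p\in\Pi_1$ and $s_2\in S(b_2^+)$, and draw $y$ uniformly from $Y$. With probability at least $1-\beta$, the pair
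\[
\Bigl(V_\omega C\bigl(f,\hat s(f,k,p,y),s_2\bigr),\ \Phi\bigl(\omega,k,p,\hat q(f,k,s_2)\bigr)\Bigr)
\]
is safe for all $\omega$ and all $V$ with $\|V-W\|_\square\le\kappa$.
\item The mirror statements hold for Lobby 2 at the budgets $b^-$, with the same $\K,\Pi_1,\Pi_2,\Phi$ and with safety meaning $\|(f-k)_+\|_1\le r$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the finite model.} Let $b^0=(b^-+b^+)/2$. Choose $\eta\in(0,1)$ such that $(1+\eta)a+3\eta\le a'$ for each of the four pairs
\[
(a,a')=(b_1^-,b_1^0),\ (b_1^0,b_1^+),\ (b_2^+,b_2^0),\ (b_2^0,b_2^-).
\]
Let $L=L(\eta)$. Choose $\rho>0$, with $1/\rho$ an integer, so small that $r=7\rho$ satisfies $Lr\le\eta$ and
\[
\|f-g\|_1\le r\ \Longrightarrow\ |u(\omega,f)-u(\omega,g)|\le\eps/2\quad\text{for all }\omega .
\]
Then (a) holds, because $u(\omega,f)\ge u(\omega,\min(f,k))$ and $\|k-\min(f,k)\|_1\le r$. We make the remaining choices in the following order.

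\emph{Groups.} Choose $J$ such that $U_\omega=W_\omega^{(J)}$ is within $\rho$ of $W_\omega$ in $L^1$ for every $\omega$. Set $\kappa=\rho/4$. If $\|V-W\|_\square\le\kappa$, then
\begin{equation}\label{eq:kernel}
\|V_\omega g-U_\omega g\|_1\le2\rho\qquad\text{for all } g\in F .
\end{equation}
The \emph{groups} are the $J$ intervals of the uniform partition, and $\langle g\rangle_j$ is the average of $g$ over group $j$. The function $U_\omega g$ is constant on each group, and its values are convex combinations of the numbers $\langle g\rangle_j$, with weights that do not depend on $g$.

\emph{States.} The set $\K$ consists of $f_0$ and of the functions that are constant on each group with values in $\rho\mathbb Z\cap[-1,1]$.

\emph{Levels.} Let $\Lambda=\{0,\eta,\dots,K\eta\}$, where $K$ satisfies $2J\max(b_1^0,b_2^0)\le\rho K\eta$.

\emph{Cells.} For $k\in\K$ and $\ell,\ell'\in\Lambda$, put $c_{k\ell\ell'}(x)=c(x,k(x),\ell,\ell')$. These are finitely many bounded functions. Divide every group into the same number of equal intervals, called \emph{cells}, and let $\tilde c_{k\ell\ell'}$ be obtained by averaging $c_{k\ell\ell'}$ over each cell. Take the cells so small that
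\begin{equation}\label{eq:cells}
J\sum_{\ell,\ell'}\|c_{k\ell\ell'}-\tilde c_{k\ell\ell'}\|_1\le\rho\qquad\text{for all }k\in\K .
\end{equation}

\emph{Plans.} Fix an integer $D\ge2K/\rho$. A \emph{plan} is a family $p=(p_\ell)_{\ell\in\Lambda}$ of functions that are constant on cells, take values in $\{0,1/D,\dots,1\}$ and sum to one. Its cost is $\int\sum_\ell\ell p_\ell$. Let $\Pi_i$ be the set of plans of cost at most $b_i^0$. It contains the zero plan, which has $p_0=1$.

\emph{Transitions.} Put $\bar c(k,p,q)=\sum_{\ell,\ell'}p_\ell\,q_{\ell'}\,\tilde c_{k\ell\ell'}$. Define $\Phi(\omega,k,p,q)$ by rounding the values of $U_\omega\bar c(k,p,q)$ to a nearest point of $\rho\mathbb Z\cap[-1,1]$.

\medskip
\emph{Step 2: the expenditure of Lobby 1.} If $(f,k)$ is not safe, let $\hat s=0$ and let $\hat q$ be the zero plan. Suppose from now on that $(f,k)$ is safe, and put
\[
e=\eta+L(k-f)_+,\qquad\text{so that}\quad \int e\le2\eta .
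\]
Choose an integer $R\ge J/(\beta\rho^2)$. Divide each cell into $R$ equal \emph{pieces}, and each piece into $D$ equal intervals. An element $y\in Y$ consists of one permutation of $\{1,\dots,D\}$ for each piece. In every piece, list the levels in increasing order, with $\ell$ repeated $Dp_\ell$ times, and assign them to the $D$ intervals according to the permutation. This defines a function $\xi:[0,1]\to\Lambda$.

For every $y$, the integral of $\xi$ is the cost of $p$. When $y$ is uniform, $\xi(x)=\ell$ with probability $p_\ell(x)$, and the restrictions of $\xi$ to different pieces are independent. Set
\[
\hat s=(1+\eta)\xi+e .
\]
Then $\int\hat s\le(1+\eta)b_1^0+2\eta\le b_1^+$.

\medskip
\emph{Step 3: the plan attributed to Lobby 2.} Put
\[
s'=(1+\eta)s_2+e,\qquad \zeta=\min\bigl(K\eta,\ \eta\lceil s'/\eta\rceil\bigr).
\]
Both functions have integral at most $(1+\eta)b_2^++3\eta\le b_2^0$. On each cell, let $\tilde q_\ell$ be the fraction of the cell on which $\zeta=\ell$. Let $q_\ell=\lfloor D\tilde q_\ell\rfloor/D$ for $\ell>0$, and let $q_0$ be the remaining mass. This rounding does not increase the cost, so $q\in\Pi_2$. Moreover,
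\begin{equation}\label{eq:round}
\sum_\ell|q_\ell-\tilde q_\ell|\le2K/D\le\rho .
\end{equation}
Set $\hat q=q$. Note that $\zeta$ and $q$ depend neither on $p$ nor on $y$.

\medskip
\emph{Step 4: comparison.} Let $g=C(f,\hat s,s_2)$. By \eqref{eq:comp}, and because $\zeta\ge s'$ wherever $s'\le K\eta$,
\[
g\ \ge\ C(k,\xi,s')\ \ge\ C(k,\xi,\zeta)-2\cdot\mathbf 1_{\{s'>K\eta\}} .
\]
The set $\{s'>K\eta\}$ has measure at most $b_2^0/(K\eta)$. By the choice of $K$,
\[
\langle g\rangle_j\ge Z_j-\rho,\qquad\text{where } Z_j=\langle C(k,\xi,\zeta)\rangle_j .
\]
The variable $Z_j$ is the average of at least $R$ independent variables with values in $[-1,1]$, one for each piece of group $j$. By Chebyshev's inequality, with probability at least $1-J/(R\rho^2)\ge1-\beta$ we have $Z_j\ge\E Z_j-\rho$ for all $j$. Furthermore,
\begin{align*}
\E Z_j=\Bigl\langle\sum_{\ell,\ell'}p_\ell\mathbf 1_{\{\zeta=\ell'\}}c_{k\ell\ell'}\Bigr\rangle_j
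&\ge\Bigl\langle\sum_{\ell,\ell'}p_\ell\mathbf 1_{\{\zeta=\ell'\}}\tilde c_{k\ell\ell'}\Bigr\rangle_j-\rho\\
&=\Bigl\langle\sum_{\ell,\ell'}p_\ell\,\tilde q_{\ell'}\,\tilde c_{k\ell\ell'}\Bigr\rangle_j-\rho
\ \ge\ \langle\bar c(k,p,q)\rangle_j-2\rho .
\end{align*}
Here we used \eqref{eq:cells}, then the fact that $p_\ell\tilde c_{k\ell\ell'}$ is constant on cells, and then \eqref{eq:round}.

Thus, with probability at least $1-\beta$, we have $\langle g\rangle_j\ge\langle\bar c(k,p,q)\rangle_j-4\rho$ for all $j$. On this event, for every $\omega$,
\[
U_\omega g\ge U_\omega\bar c(k,p,q)-4\rho\ge\Phi(\omega,k,p,q)-5\rho .
\]
Together with \eqref{eq:kernel}, this gives $\|(\Phi(\omega,k,p,q)-V_\omega g)_+\|_1\le7\rho=r$, which proves (b).

Step 1 treats the two lobbies alike. Exchanging their roles in Steps 2--4, with $e=\eta+L(f-k)_+$, proves (c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sandwich}]
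Take the objects of Lemma~\ref{lem:stage}. The game $\Gamma$ has state space $\Omega\times\K$, initial state $(\omega_0,f_0)$ and action sets $M_i\times\Pi_i$. If $(m_1,p)$ and $(m_2,q)$ are played in state $(\omega,k)$, then $\omega'$ is drawn from $Q(\cdot\mid\omega,m_1,m_2)$, the new opinion is $k'=\Phi(\omega',k,p,q)$, and the payoff is $u(\omega',k')$.

Let $\sigma$ be a strategy of player 1 in $\Gamma$. We define a strategy $\sigma^*$ in the true game with networks $V$ and budgets $b^+$. Lobby 1 maintains a virtual play of $\Gamma$, which has the true regimes and moves and starts from $k_0=f_0$. At stage $t$ it uses the maps of Lemma~\ref{lem:stage}(b) for $\beta_t=2^{-t}\eps/4$. It draws $(m_{1,t},p_t)$ from $\sigma$ applied to the virtual history, draws $y_t$ independently, and plays the move $m_{1,t}$ and the expenditure $\hat s(f_{t-1},k_{t-1},p_t,y_t)$. After the stage it records
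\[
q_t=\hat q(f_{t-1},k_{t-1},s_{2,t}),\qquad k_t=\Phi(\omega_t,k_{t-1},p_t,q_t).
\]

Fix a strategy $\tau^*$ of Lobby 2. For each virtual history $h$ of length $t-1$ with positive probability, let $\tau(h)$ be the conditional law of $(m_{2,t},q_t)$ given $h$. Define $\tau$ arbitrarily elsewhere. The pair $(m_{2,t},q_t)$ is determined by the past and by the current action of Lobby 2. Conditionally on these, $(m_{1,t},p_t)$ has law $\sigma(h)$. Hence, given $h$, the two virtual actions are independent with laws $\sigma(h)$ and $\tau(h)$. The regime is then drawn from $Q$. So the virtual play has the law induced by $(\sigma,\tau)$ in $\Gamma$.

The pair $(f_0,k_0)$ is safe. By Lemma~\ref{lem:stage}(b), all the pairs $(f_t,k_t)$ are safe except on an event of probability at most $\sum_t\beta_t=\eps/4$. By Lemma~\ref{lem:stage}(a) and $|u|\le1$,
\[
\E_{\sigma^*,\tau^*}u(\omega_t,f_t)\ge\E_{\sigma,\tau}u(\omega_t,k_t)-\eps\qquad\text{for every }t .
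\]
Therefore $\sigma^*$ secures, up to $\eps$, whatever $\sigma$ secures in $\Gamma$, for all evaluations simultaneously. This proves the second inequality, including the case $\theta=\infty$. The first follows in the same way from Lemma~\ref{lem:stage}(c).
\end{proof}

\begin{lemma}\label{lem:monotone}
Let $h:(0,\infty)^2\to\mathbb R$ be nondecreasing in $b_1$ and nonincreasing in $b_2$. Its set of discontinuity points is countable on each line $b_1+b_2=\text{constant}$, has measure zero and is meagre.
\end{lemma}

\begin{proof}
On the square $\|b'-b\|_\infty\le\eta$, the function $h$ lies between $h(b_1-\eta,b_2+\eta)$ and $h(b_1+\eta,b_2-\eta)$. So $h$ is continuous at $b$ whenever its restriction to the line through $b$ is. This restriction is monotone and has countably many discontinuities. The discontinuity set of any function is a countable union of closed sets. Here it has measure zero by Fubini's theorem, so each of these closed sets has empty interior.
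\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Let $\Theta_0$ be a countable subset of $\Theta$ that is dense for the $\ell^1$ norm. For all $b$,
\begin{equation}\label{eq:lipschitz}
|\lv_\theta(b)-\lv_{\theta'}(b)|\le\|\theta-\theta'\|_1 .
\end{equation}
If $\lv_\theta$ is continuous at $b$ for all $\theta\in\Theta_0$, it is therefore continuous at $b$ for all $\theta\in\Theta$. So the critical set is the union of the discontinuity sets of $\lv_\theta$ over $\theta\in\Theta_0\cup\{\infty\}$, and (i) follows from Lemma~\ref{lem:monotone}.

If $\lv_\theta$ is continuous at $b$, let $b'$ tend to $b$ in \eqref{eq:key}. This gives $\uv_\theta(b)\le\lv_\theta(b)$, so the value exists. The two limits in (ii) follow from the definition of the uniform value and from \eqref{eq:abel}.
\end{proof}

We record a consequence for later use. Since $\lv_\theta(b')\le\uv_\theta(b')\le\lv_\theta(b'')$ for $b'\prec b''$, the function $\uv_\theta$ is continuous wherever $\lv_\theta$ is.

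\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Let $A=[0,1/2)$ and $B=[1/2,1]$. Let $W=2$ on $A^2\cup B^2$ and $W=0$ elsewhere. Let $f_0=0$ and
\[
u(f)=\frac85\int_Af+\frac25\int_Bf .
\]
Opinions are then constant on $A$ and on $B$, with values $x_t$ and $y_t$, and the stage payoff is $(4x_t+y_t)/5$. Define recursively, for $k\ge1$,
\[
H_k=1+\sum_{j<k}\frac1{\alpha_j},\qquad N_k=3k^24^kH_k,\qquad \alpha_k=\frac1{kN_k}.
\]
For $i=1,2$, put
\[
\phi_i(a)=a+\sum_{k\equiv i\ (\mathrm{mod}\ 2)}4^{-k}\min(1,a/\alpha_k).
\]
These functions are continuous and concave, and $\phi_i(a+e)\ge\phi_i(a)+e$. The response is
\[
c=\clip(z+a_1-a_2)\ \text{ on }A,\qquad c=\clip\bigl(z+\phi_1(a_1)-\phi_2(a_2)\bigr)\ \text{ on }B .
\]
It is monotone, continuous in $(z,a_1,a_2)$ and $1$-Lipschitz in $z$. Compensation is exact with $L=1/2$.

Fix an odd $k$, and write $\alpha,H,N$ for $\alpha_k,H_k,N_k$ and $D=4^{-k}$. Then
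\[
\phi_1(\alpha)\ge D,\qquad \phi_2(a)\le D/3+Ha\quad\text{for all }a\ge0 .
\]
At every stage, let Lobby 1 spend $1/2-\alpha$ on each agent of $A$ and $\alpha$ on each agent of $B$. This costs $1/4$. Consider any sequence of expenditures of Lobby 2. Let $r_t$ be its average spending on $B$ at stage $t$, so that its average spending on $A$ is at most $1/2-r_t$. Put $R_t=r_1+\dots+r_t$. Since $\clip(z)\ge\min(z,1)$,
\begin{align}
x_t&\ge\min(x_{t-1},1/2)-\alpha+r_t,\label{eq:x}\\
y_t&\ge\min(y_{t-1},1-D)+2D/3-Hr_t.\label{eq:y}
\end{align}
By induction, \eqref{eq:x} gives $x_t\ge\min(R_t,1/2)-t\alpha$. Let $T$ be the largest $t\in\{0,\dots,N\}$ with $R_t\le1/2$. Then $x_t\ge-1/k$ for $t\le T$, and $x_t\ge1/2-1/k$ for $T<t\le N$.

Call a stage $t\in\{1,\dots,T\}$ \emph{bad} if $y_t<1-D$, and put $\hat y_t=\min(y_t,1-D)$. At a bad stage, \eqref{eq:y} gives $\hat y_t-\hat y_{t-1}\ge2D/3-Hr_t$. At any other stage up to $T$, this increment is nonnegative. Since $\hat y_T-\hat y_0\le1$, the number of bad stages is at most
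\[
\frac{3}{2D}\Bigl(1+\frac H2\Bigr)\le\frac{3H}{D}=\frac{N}{k^2}.
\]
At a stage $t\le T$ that is not bad, $4x_t+y_t\ge1-D-4/k$. For $T<t\le N$, we have $4x_t+y_t\ge1-4/k$. So the payoff is at least $1/5-1/k$ in all but $N/k^2$ of the first $N$ stages. It follows that
\[
\lv_{N}(b)\ge\frac15-\frac1k-\frac2{k^2}.
\]
For $\delta=1-k/N$, the bad stages have total weight at most $1/k$, and the stages after $N$ have total weight at most $e^{-k}$. Hence $\lv_\delta(b)\ge1/5-3/k-2e^{-k}$.

Letting $k$ tend to infinity along odd integers proves the statements on the upper limits. For even $k$, the same argument applies to Lobby 2 and proves the statements on the lower limits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discretization}]
Put $b^\eta=(b_1-\eta,b_2+\eta)$. We first show that, for $\eta$ small enough,
\begin{equation}\label{eq:equi}
\lv_\theta(b^\eta)\ge v_\theta(b)-3\eps\qquad\text{for all }\theta\in\Theta^*.
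\end{equation}
By continuity, there is $\eta_0$ with $\lv_\infty(b^{\eta_0})>v_\infty(b)-\eps$. Hence there are $n_0$ and $\delta_0<1$ such that, if $\theta$ is $\infty$, or $n\ge n_0$, or $\delta\ge\delta_0$, then for all $\eta\le\eta_0$,
\[
\lv_\theta(b^\eta)\ge\lv_\theta(b^{\eta_0})\ge v_\infty(b)-2\eps\ge v_\theta(b)-3\eps .
\]
The remaining evaluations of $\Theta^*$ lie in a compact subset of $\Theta$. As $\eta\to0$, the functions $\theta\mapsto\lv_\theta(b^\eta)$ converge pointwise to $v_\theta(b)$. By \eqref{eq:lipschitz}, the convergence is uniform on that compact set. This proves \eqref{eq:equi}.

Apply Proposition~\ref{prop:sandwich} to $b^\eta\prec b^{\eta/2}$, using the first inequality for $W$ and the second for $V$. If $V$ is close enough to $W$ and $\|b'-b\|_\infty\le\eta/2$, then for all $\theta\in\Theta^*$,
\[
\lv^V_\theta(b')\ge\lv^V_\theta(b^{\eta/2})\ge\val_\theta\Gamma-\eps\ge\uv_\theta(b^\eta)-2\eps\ge v_\theta(b)-5\eps .
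\]
The mirror argument bounds $\uv_\theta^V(b')$ from above. It remains to replace $\eps$ by $\eps/5$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:price}]
Let $\sigma$ be a strategy of Lobby 1 for the networks $W$ and the budgets $b$. In the game with networks $V$, Lobby 1 maintains a virtual play of the game with networks $W$. This play has the true regimes and moves, and opinions $k_t$ with $k_0=f_0$. At stage $t$, put $e_t=L(k_{t-1}-f_{t-1})_+$. When $\sigma$ prescribes $s_t$, Lobby 1 spends $s_t+e_t$. When Lobby 2 spends $s_{2,t}$, the virtual play records $s_{2,t}+e_t$.

Let $g_t=C(k_{t-1},s_t,s_{2,t}+e_t)$. Then $k_t=W_{\omega_t}g_t$, and exact compensation gives $f_t\ge V_{\omega_t}g_t$. Hence $\|(k_t-f_t)_+\|_1\le d$ for all $t$. It follows that $\int e_t\le Ld$, so all true and virtual budgets are respected, and that $u(\omega_t,f_t)\ge u(\omega_t,k_t)-\alpha d$.

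The true history can be recovered from the virtual one. Every strategy of Lobby 2 therefore induces a strategy in the virtual game, and the result follows.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:tullock}]
Monotonicity is clear. Let $L_0>0$ be the constant of $c_0$, and fix $\eta$. It suffices to find $L$ such that
\[
\bigl((1+\eta)a+\eta+Ld\bigr)^r-a^r\ge L_0d\qquad\text{for all }a\ge0\text{ and }d\in[0,2].
\]
Choose $\bar a$ with $((1+\eta)^r-1)\bar a^r\ge2L_0$. The inequality then holds for $a\ge\bar a$. For $a\le\bar a$, its left side is at least $\mu=\min_{a\le\bar a}((a+\eta)^r-a^r)>0$, which settles the case $d\le\mu/L_0$. The remaining case holds as soon as $(L\mu/L_0)^r\ge\bar a^r+2L_0$.
\end{proof}

\section{Supplementary Material for Section~\ref{sec:nonzero}}

In this section Assumption~\ref{as:nonexp} holds. The next lemma shows that one lobby with spare money can overcome any initial disadvantage, and that the two lobbies together can erase the past.

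\begin{lemma}\label{lem:erase}
Let $\eta\in(0,1)$, $\rho=\eta/L(\eta)$ and $T=\lceil2/\rho\rceil$.
\begin{enumerate}[label=(\alph*)]
\item Let $(f_t)$ and $(g_t)$ be generated by the same regimes from arbitrary initial opinions. Suppose that the expenditures are $((1+\eta)s_{1,t}+2\eta,\,s_{2,t})$ for the first sequence and $(s_{1,t},\,(1+\eta)s_{2,t}+2\eta)$ for the second. Then $f_t\ge g_t$ for all $t\ge T$.
\item There is a Borel rule that prescribes expenditures in $S(6\eta)$ to both lobbies during $T$ stages, as a function of the current opinions and the past regimes, and under which $f_T$ depends only on $\omega_1,\dots,\omega_T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:comp} holds with $e=2\eta$ whenever $z'\le z+\rho$.

(a) Suppose that $f_{t-1}\ge g_{t-1}-d$ for a constant $d\ge0$. Put $h=\min(g_{t-1},f_{t-1}+\rho)$, so that $0\le g_{t-1}-h\le(d-\rho)_+$. By \eqref{eq:comp} and Assumption~\ref{as:nonexp},
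\begin{align*}
C\bigl(f_{t-1},(1+\eta)s_{1,t}+2\eta,s_{2,t}\bigr)&\ge C\bigl(h,s_{1,t},(1+\eta)s_{2,t}+2\eta\bigr)\\
&\ge C\bigl(g_{t-1},s_{1,t},(1+\eta)s_{2,t}+2\eta\bigr)-(d-\rho)_+ .
\end{align*}
Applying $W_{\omega_t}$ gives $f_t\ge g_t-(d-\rho)_+$. Since we can start with $d=2$, the claim follows.

(b) Apply \eqref{eq:comp} with $(a_1,a_2)=(2\eta,0)$, and then with $(a_1,a_2)=(0,2\eta)$ and the roles of $z$ and $z'$ exchanged. By monotonicity, for $|z-z'|\le\rho$,
\[
c(x,z,0,6\eta)\le c(x,z',2\eta,2\eta)\le c(x,z,6\eta,0).
\]
The function $\lambda\mapsto c(x,z,6\eta\lambda,6\eta(1-\lambda))$ is continuous and nondecreasing on $[0,1]$. So there is a smallest $\lambda=\lambda(x,z,z')$ at which it equals $c(x,z',2\eta,2\eta)$, and this $\lambda$ is a Borel function.

Define a reference path by $g_0=0$ and $g_t=W_{\omega_t}C(g_{t-1},2\eta,2\eta)$. At stage $t$, let $h(x)$ be the point of $[f_{t-1}(x)-\rho,f_{t-1}(x)+\rho]$ closest to $g_{t-1}(x)$. The lobbies spend $6\eta\lambda$ and $6\eta(1-\lambda)$ on agent $x$, where $\lambda=\lambda(x,f_{t-1}(x),h(x))$. Then $f_t=W_{\omega_t}C(h,2\eta,2\eta)$, and so
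\[
\|f_t-g_t\|_\infty\le\|h-g_{t-1}\|_\infty\le\bigl(\|f_{t-1}-g_{t-1}\|_\infty-\rho\bigr)_+ .
\]
Hence $f_T=g_T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:initial}]
We display the initial opinions in the notation. Let $b\prec b'$ and $f,g\in F$. Choose $\eta$ such that $(1+\eta)b_1+2\eta\le b_1'$ and $(1+\eta)b_2'+2\eta\le b_2$. In the game with data $(b',f)$, Lobby 1 can imitate any strategy of the game with data $(b,g)$. It spends $(1+\eta)s_1+2\eta$ when $s_1$ is prescribed, and it records $(1+\eta)s_2+2\eta$ when $s_2$ is observed. By Lemma~\ref{lem:erase}(a), its true payoff is at least the virtual one from stage $T$ on. Thus
\[
\lv_\infty(b';f)\ge\lv_\infty(b;g)\qquad\text{for all }f,g\in F\text{ and }b\prec b'.
\]
Consequently, if $\lv_\infty(\cdot\,;f)$ is continuous at a point, then $\lv_\infty(\cdot\,;g)$ is continuous there and takes the same value. At such a point the uniform value exists by \eqref{eq:key}.
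\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equilibrium}]
Consider the two zero-sum games with payoffs $u_1$ and $-u_2$, from each initial regime. The exceptional set is the union of the discontinuity sets of their functions $\lv_\infty$. By Lemma~\ref{lem:monotone} and Proposition~\ref{prop:initial}, it has the stated properties and does not depend on $f_0$.

Fix $b$ outside this set, an initial state, and $\eps\in(0,1)$. For each regime $\omega$ there is a number $\mu_i(\omega)$, independent of the opinions, that lobby $i$ can guarantee and to which its opponent can hold it.

\medskip
\emph{Step 1: punishments.} For a given history, opinions are nondecreasing in the initial opinions. Take a strategy of Lobby 2 that holds Lobby 1 to $\mu_1(\omega)+\eps$ in all long games starting from $\omega$ and the constant opinion $1$. It has the same effect, for the same horizons, from every initial opinion function. We call it a \emph{punishment}. The punishments of Lobby 2 by Lobby 1 are defined in the same way from the constant opinion $-1$.

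\medskip
\emph{Step 2: blocks.} By continuity, choose $b^-\prec b^+\prec b$ such that, in the game with payoff $u_1$ started from any $(\omega,f_0)$, we have $\lv_\infty(b^-)\ge\mu_1(\omega)-\eps$. Let $\Gamma_1$ be the finite game built from Lemma~\ref{lem:stage} for $u_1$, $b^\pm$ and $\eps$. Its construction does not depend on the initial regime. By Proposition~\ref{prop:sandwich}, its uniform value at $(\omega,f_0)$ is at least $\mu_1(\omega)-2\eps$. Fix a strategy $\sigma_\omega$ that secures $\mu_1(\omega)-3\eps$ in all long games of $\Gamma_1$ from that state. Make the mirror construction for Lobby 2.

Choose $\eta\in(0,1)$ such that
\[
(1+\eta)b_1^++2\eta\le b_1,\qquad (1+\eta)b_2+2\eta\le b_2^+,\qquad 6\eta\le\min(b_1,b_2),
\]
and such that the mirror inequalities hold. Let $T$ be given by Lemma~\ref{lem:erase}, and fix an integer $n\ge2T/\eps$. Divide time into blocks of $n$ stages. The first $T$ stages of a block are \emph{reset stages}. In them the lobbies choose their moves freely, but their expenditures must follow Lemma~\ref{lem:erase}(b). The other stages are \emph{free}.

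\medskip
\emph{Step 3: defence strategies.} We describe a strategy that Lobby 1 can start at any time, when both lobbies comply with the reset stages. Let $\omega$ be the current regime. Let $\hat s$ and $\hat q$ be the maps of Lemma~\ref{lem:stage}(b) for $\beta=\eps/n$.

Lobby 1 privately runs a virtual play of $\Gamma_1$ from $(\omega,f_0)$, with the true regimes and moves. It draws its moves and plans from $\sigma_\omega$. In reset stages, and until the first new block begins, it attributes the zero plan to Lobby 2. In any free stage before that block, it spends nothing.

From then on, at the end of each reset it sets an auxiliary opinion function $g$ equal to the current virtual opinion $k$. At a free stage with plan $p$, it proceeds as follows.
\begin{itemize}
\item It draws $y$, computes $s=\hat s(g,k,p,y)$, and spends $(1+\eta)s+2\eta\in S(b_1)$.
\item After observing $s_2$ and the new regime $\omega'$, it puts $s_2'=(1+\eta)s_2+2\eta\in S(b_2^+)$ and attributes the plan $\hat q(g,k,s_2')$ to Lobby 2.
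\item It updates $k$ by $\Phi$ and replaces $g$ by $W_{\omega'}C(g,s,s_2')$.
\end{itemize}

As in the proof of Proposition~\ref{prop:sandwich}, the virtual play has the law induced by $\sigma_\omega$ and some strategy of player 2 in $\Gamma_1$. In each block, the pair $(g,k)$ remains safe throughout the free stages with probability at least $1-\eps$. By Lemma~\ref{lem:erase}(a), the true opinions are at least $g$ after the first $2T$ stages of the block. At each of these later stages, the expected true payoff is therefore at least the expected virtual payoff minus $5\eps/2$.

The first $2T$ stages of each block lower the average by at most $4T/n\le2\eps$, even if the payoffs of reset stages are counted as zero. The initial and final incomplete blocks are negligible in a long game. Hence the defence strategy secures $\mu_1(\omega)-8\eps$ over all sufficiently long horizons, uniformly in the point at which it starts. Lobby 2 has a mirror strategy.

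\medskip
\emph{Step 4: a finite game.} At the $j$-th free stage of a block, a defence strategy either spends nothing or spends an amount determined by two kinds of data. The first kind consists of the virtual opinion at the end of the reset, together with the regimes, the lobby's own plans and its draws $y$ since then. It ranges over a finite set. The second kind consists of the opponent's expenditures at the earlier free stages of the block.

By induction on $j$, there are therefore finite sets $S_{i,j}\subset S(b_i)$, containing $0$, with the following property. If the opponent has used these sets at the earlier free stages of the block, the defence strategies of lobby $i$ choose from $S_{i,j}$.

Let $\mathcal R$ be the game in which reset expenditures are imposed, expenditures at free stages are restricted to the sets $S_{i,j}$, and payoffs at reset stages are replaced by zero. By Lemma~\ref{lem:erase}(b), the opinions at a free stage are determined by the regimes and the free expenditures of the current block. Take as state these data, the current regime and the position in the block. Then $\mathcal R$ is a two-player stochastic game with finitely many states and actions. From every state with regime $\omega$, lobby $i$ can secure $\mu_i(\omega)-8\eps$ in all long games of $\mathcal R$.

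By Vieille (2000), every two-player stochastic game with finitely many states and actions has a uniform equilibrium payoff from each initial state. Let $w$ be one for $\mathcal R$, and let $(\sigma_1,\sigma_2)$ satisfy \eqref{eq:equilibrium} in $\mathcal R$ for $\eps$. We write $\tilde\gamma^i_N$ for the $N$-stage payoffs in $\mathcal R$.

\medskip
\emph{Step 5: back to the true game.} Let $\sigma_i^*$ follow $\sigma_i$ and the reset rule until the opponent makes an expenditure that is not allowed in $\mathcal R$. From the next stage on, $\sigma_i^*$ plays the punishment for the current regime. Below, the terms $O(1/N)$ are uniform over all strategies.

Reset stages make up a fraction $T/n\le\eps/2$ of each block. Hence, for large $N$,
\[
\gamma_N^i(\sigma_1^*,\sigma_2^*)\ge w_i-3\eps/2-O(1/N).
\]

Let $\sigma'$ be any strategy of Lobby 1, and let $t^*$ be the first stage at which it makes an expenditure that is not allowed. Define a strategy $\sigma''$ in $\mathcal R$ as follows. Before $t^*$ it imitates $\sigma'$, which is possible because the true history is then a function of the history in $\mathcal R$. At $t^*$ it plays the same move as $\sigma'$, with an allowed expenditure. After $t^*$ it plays the defence strategy.

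The plays under $(\sigma',\sigma_2^*)$ and $(\sigma'',\sigma_2)$ can be coupled so that they agree before $t^*$ and have the same regime $\omega_{t^*}$, because transitions depend only on the moves. Let $n_1$ be a horizon beyond which the guarantees of all punishments and defence strategies apply. Condition on the play up to $t^*\le N$, and consider the expected total payoff of Lobby 1 over the remaining $h=N-t^*$ stages. In the true game it is at most $h(\mu_1(\omega_{t^*})+\eps)+2n_1$. In $\mathcal R$ it is at least $h(\mu_1(\omega_{t^*})-8\eps)-2n_1$. Before $t^*$, the two payoffs differ only at reset stages. Therefore, for large $N$,
\[
\gamma^1_N(\sigma',\sigma_2^*)\le\tilde\gamma^1_N(\sigma'',\sigma_2)+9\eps+\eps/2+O(1/N)\le w_1+21\eps/2+O(1/N).
\]
The same argument applies to Lobby 2. So $w$ and $(\sigma_1^*,\sigma_2^*)$ satisfy \eqref{eq:equilibrium} in the true game with $11\eps$ in place of $\eps$.

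The vector $w\in[-1,1]^2$ depends on $\eps$. Any accumulation point of these vectors as $\eps\to0$ is a uniform equilibrium payoff.
\end{proof}

\end{document}
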